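# Probabilistic Verification of Nested Fairness Properties via Multilevel Concentration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many fairness requirements ask that a statistical condition hold for most individuals or most subgroups, and so nest one probability inside another. For specifications without nesting, Bastani, Zhang, and Solar-Lezama gave a sampling-based verifier that errs with probability at most $\Delta$ and terminates when no inequality is tied. We extend their theorem to every nesting depth, with no regularity assumption on the model. Our verifier terminates almost surely on every instance on which any correct verifier can. Its expected number of samples is $O(H(\log(1/\Delta)+\log\log H))$, where $H$ is given by an explicit recursion on the margins of the inequalities. We prove a matching lower bound for every distribution of positive margins, up to a constant rescaling of the margins. At depth $d$, with outer margin $\varepsilon$ and inner margins of bounded density, the worst-case value of $H$ is $\Theta(\varepsilon^{-2}\log^{2(d-1)}(1/\varepsilon))$. For unnested specifications that count over subgroups, our bound does not depend on the number of subgroups.

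## 1 Introduction

A model that screens job applicants can look fair on average and still treat many individuals or subgroups unfairly. An auditor may therefore want to know whether at least 90% of the employers using the model satisfy a parity rule. Such a statement is *nested*: it bounds the probability of an event that is itself an inequality between unknown probabilities.

Our goal is to verify such statements from samples. We start from the theorem of Bastani, Zhang, and Solar-Lezama [2019, Theorems 5.2 and 5.5]. For any Boolean combination of arithmetic inequalities between Bernoulli means, their algorithm VeriFair satisfies

$$\Pr[\text{the wrong answer is returned}]\le\Delta. \tag{1}$$

It terminates almost surely if no inequality is tied and no denominator vanishes. The theorem requires exact samples of each Bernoulli variable, which excludes nesting, and it does not bound the number of samples.

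The sample-efficient methods we know for nested thresholds obtain their error bounds from assumptions on the model. Statistical model checkers use indifference regions around the thresholds [Sen et al. 2005; Younes and Simmons 2006]. Multilevel Monte Carlo treats depth two under density and moment conditions [Giles and Haji-Ali 2019]. An auditor with blackbox access cannot simply assume these conditions.

We keep (1) unconditionally. The main idea is to replace an inner truth value by a random score whose *expectation* is always a valid lower bound. Scores are computed with random budgets, drawn from one fixed distribution that suits every model. As a result, the outer test pays for an average of the *square roots* of the inner costs. Our contributions are:

- We give a verifier that satisfies (1) at every depth and on every model (Section 4 and Theorem 5.3).
- We determine exactly the instances on which termination is possible, and show that our verifier terminates on all of them (Theorem 5.2). Already at depth one, this class is strictly larger than that of VeriFair.
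- We bound the expected number of samples in terms of the margins of the instance, and prove matching lower bounds at every depth (Theorems 5.5 and 5.6).
- We derive optimal rates under margin conditions. For counting formulas in the original language, we obtain bounds independent of the number of variables (Section 6).

## 2 Motivating Example

Suppose many employers use one hiring classifier, each with its own pool of applicants. Write $\mu_P[S]$ for the probability that $S$ holds after a draw from the sampler $P$. The 80% rule for one employer, and the requirement that 90% of employers meet it, are

$$S_{\rm rule}\equiv\Big(\frac{\mu_{\rm female}[\text{offer}]}{\mu_{\rm male}[\text{offer}]}\ge0.8\Big),\qquad Y\equiv\big(\mu_{\rm employer}[S_{\rm rule}]\ge0.9\big).$$

One could draw employers and run VeriFair on each. But an employer at distance $\rho$ from the threshold costs about $\rho^{-2}$ samples. If $\rho$ is uniformly distributed near zero, then a single outer sample has infinite expected cost. An employer exactly at the threshold is likely to block the computation forever, even if $Y$ holds by a wide margin.

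Instead, we give each employer a budget of order $4^i$ with probability $2^{-i-1}$. We record how much the answer changes between budgets $4^{i-1}$ and $4^i$, and multiply the change by $2^{i+1}$. For an employer that needs budget $4^h\approx\rho^{-2}$, the expected cost and the second moment of this record are both of order $2^h\approx\rho^{-1}$. The mean of $\rho^{-1}$ diverges only logarithmically, so a level of nesting costs only logarithmic factors.

Two difficulties remain. Inner answers can be wrong, and a union bound over them would lose further logarithmic factors. Also, the verifier must bound its own bias without knowing the distribution of $\rho$. We handle both by subtracting from each answer a penalty that depends on the budget at which the answer was reached.

## 3 Problem Formulation

### 3.1 Verification Algorithm Inputs

***Specification language.*** We use the grammar of Bastani et al., except that the argument of a mean may be a formula:

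$$
\begin{aligned}
T&::=\mu_P[S]\mid v\mid c\mid T+T\mid -T\mid T\cdot T\mid T^{-1},\\
S&::=T\ge0\mid S\wedge S\mid S\vee S\mid\neg S.
\end{aligned}
$$

Here $c$ is a constant and $v$ is a visible real value of the current state. We set $0^{-1}=0$ and identify true with 1 and false with 0.

The *depth* of a formula is the largest number of nested operators $\mu$ in it. We denote the distinct outermost operators of $S$ by $\mu_{P_a}[S_a]$, for $a=1,2,\dots$. Each may occur in $S$ many times. A specification $Y$ thus gives a tree of formulas, in which the $S_a$ are the children of $S$. Throughout, $Y$ has depth $d\ge1$, and each formula in its tree has at most $k$ children. The specifications of Bastani et al. have depth one.

***Population model.*** A model assigns to each formula $S$ in the tree a measurable state space $\mathcal X_S$, with finitely many measurable visible values. It assigns to each operator a Markov kernel $P_a$ from $\mathcal X_S$ to $\mathcal X_{S_a}$. An *instance* is a model together with an initial state $x_0\in\mathcal X_Y$. Define

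$$p_a^y(x)=\Pr_{X\sim P_a(x)}\big[[\![S_a]\!](X)=y\big],\qquad p(x)=(p_a^1(x))_a,\qquad [\![S]\!](x)=\Phi_S(x,p(x)),$$

where $\Phi_S(x,q)$ evaluates $S$ with $q_a$ in place of the $a$th operator. A box $Q$ *decides* $S$ at $x$ if its intersection with the unit cube is nonempty and $\Phi_S(x,\cdot)$ is constant on that intersection. This is a semialgebraic condition on $Q$ and the visible values. All functions of the state defined below are built from such conditions and from integrals, so they are measurable.

***Access and correctness.*** A verifier starts with a handle to $x_0$ and its visible values. One *sample* applies a kernel to a handle, and returns a fresh handle together with the visible values of the new state. For $\Delta\in(0,1)$, a verifier for $Y$ is *$\Delta$-correct* if (1) holds on every instance. This is the form of soundness and precision that Bastani et al. prove.

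### 3.2 Fairness Specifications

***Individual and counterfactual fairness.*** For a randomized classifier, individual fairness [Dwork et al. 2012] compares the acceptance probabilities of two people with the distance between them. Requiring it for most pairs is a specification of depth two. So is requiring approximate counterfactual fairness [Kusner et al. 2017] for most individuals. Requiring either property in most regions has depth three.

***Counting formulas.*** Consider a finite tree with all leaves at distance $d-1$ from the root. Each leaf carries an unnested specification with at most $k$ means. Each internal node asserts that at least a given fraction of its children hold. This *counting formula* is a Boolean combination of its leaves, so it belongs to the language of Bastani et al.

It is also a nested specification of depth $d$ with at most $k$ children per formula. The states are the nodes, with their indices visible. The kernel at an internal node picks a uniformly random child, and the kernels at a leaf sample its Bernoulli variables. A disjunction over the index selects the condition to apply.

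## 4 Verification Algorithm

### 4.1 High-Level Algorithm

Four mutually recursive procedures share an integer parameter $t\ge1$, which determines

$$\eta=2^{-t},\qquad r_0=t+2+\lceil\log_4k\rceil,\qquad b=b(t)=2^{32}k\,r_0\,4^t.$$

Every call uses fresh randomness. The symbol $\bot$ means "undecided".

**$\mathrm{Test}_t(S,x,\ell,r)$** tries to evaluate $S$ with a budget of order $r4^\ell$.

1. For each $a$ and each $y\in\{0,1\}$, let $L_a^y$ be the median of $2r-1$ runs of $\mathrm{Lower}_t(S,x,a,y,\ell)$.
2. If the box $\prod_a[L_a^1,1-L_a^0]$ decides $S$ at $x$, return the value of $\Phi_S(x,\cdot)$ on it. Otherwise return $\bot$.

**$\mathrm{Lower}_t(S,x,a,y,\ell)$** computes a lower confidence bound for $p_a^y(x)$.

1. Generate $W_1,W_2,\dots$ by calling $\mathrm{Draw}_t(S,x,a,y,\ell)$. Stop, abandoning the current draw, when the total number of samples would exceed $b^{\operatorname{depth}(S)}4^\ell$. This total includes recursive calls.
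2. With $\lambda=\eta2^{-\ell-15}$, compute for each completed draw $n$ the number
$$L_n=\frac1n\sum_{j=1}^n(W_j-\lambda W_j^2)-\frac3{\lambda n}. \tag{2}$$
3. Return the largest of $0$ and these numbers.

**$\mathrm{Draw}_t(S,x,a,y,\ell)$** produces one weighted difference of scores.

1. Sample $X\sim P_a(x)$. Choose $i\ge0$ with probability $2^{-i-1}$. If $i>\ell$, return $0$.
2. Return $2^{i+1}(F_i-F_{i-1})$, where $F_{-1}=0$ and $F_j=\mathrm{Score}_t(S_a,X,y,j)$ for $j\ge0$.

**$\mathrm{Score}_t(S,x,y,i)$** estimates $\mathbb I[[\![S]\!](x)=y]$ from below in expectation.

1. If $S$ has depth zero, return this indicator exactly.
2. For $j=0,\dots,i$, let $A=\mathrm{Test}_t(S,x,j,r_0+i-j)$. As soon as $A\ne\bot$ or $j=i$, return
$$\mathbb I[A=y]-2\delta_j,\qquad\text{where }\delta_j=\frac{\eta}{16}4^{j-i}.$$

The verifier calls $\mathrm{Test}$ with growing budgets.

**Algorithm 1: $\mathrm{Verify}(Y,\Delta)$.** For stages $j=1,2,\dots$, with $r_j=\lceil\log_4(16kj^2/\Delta)\rceil$:

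1. Run $\mathrm{Test}_1(Y,x_0,j,r_j)$.
2. If $j=(2d+1)t$ for an integer $t$, also run $\mathrm{Test}_t(Y,x_0,t,r_j)$.
3. Return the first answer other than $\bot$, if there is one.

### 4.2 Adaptive Concentration Inequality

The number of completed draws in $\mathrm{Lower}$ is correlated with their values. We therefore need a bound that holds for all $n$ at once. The following one is of a standard kind; see Howard et al. [2021].

**Theorem 4.1.** *Let $W_1,W_2,\dots$ be bounded and i.i.d., and let $\lambda>0$ satisfy $\lambda W_1\ge-1/2$. Then the numbers (2) satisfy $\Pr[\exists n:L_n>\mathbb EW_1]\le1/16$.*

The proof is in Appendix A.1.

### 4.3 Concentration for Specifications

We next define a level $h_t(S,x)\in\{0,1,\dots,\infty\}$ from which $\mathrm{Test}_t$ succeeds. It is used only in the analysis. At depth zero, $h_t=0$. Otherwise, with $X\sim P_a(x)$, let

$$
\begin{aligned}
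g_a(\ell)&=\mathbb E\min\{1,2^{h_t(S_a,X)-\ell}\},\\
m_a^y(\ell)&=\Pr\big[[\![S_a]\!](X)=y,\ h_t(S_a,X)\le\ell\big]-\eta\,g_a(\ell),\\
Q_\ell&=\textstyle\prod_a[m_a^1(\ell),\,1-m_a^0(\ell)].
\end{aligned}
$$

The boxes $Q_\ell$ contain $p(x)$ and shrink as $\ell$ grows. Let $h_t(S,x)$ be the least $\ell\ge0$ such that $Q_\ell$ decides $S$ at $x$, or $\infty$ if there is none.

**Theorem 4.2.** *Let $S$ have depth $e\ge1$, and let $\ell\ge0$ and $r\ge1$. Then $\mathrm{Test}_t(S,x,\ell,r)$ uses at most $4kr\,b^e4^\ell$ samples. With probability at least $1-k4^{-r}$, its box contains $p(x)$ and lies in $Q_\ell$. On this event it returns $[\![S]\!](x)$ or $\bot$, and it returns $[\![S]\!](x)$ if $\ell\ge h_t(S,x)$.*

The proof is in Appendix A.2.

### 4.4 Choosing $t$

Step 1 of Algorithm 1 keeps $t=1$ and gives the sample bound. Step 2 sends the slack $\eta$ to zero, which is needed for termination on the largest possible class of instances. It does not change the order of the cost. Indeed, $b(t)\le16^tb(1)$, so $b(t)^d4^t\le b(1)^d4^{(2d+1)t}$. Hence

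$$\text{stage }j\text{ uses at most }8k\,r_j\,b(1)^d\,4^j\text{ samples.} \tag{3}$$

## 5 Theoretical Guarantees

### 5.1 Termination

Ties at inner states are harmless when their resolution cannot affect the answer.

**Definition 5.1.** A formula of depth zero is *stable* at every state. For other $S$, let $s_a^y(x)$ be the probability that $S_a$ is stable and has value $y$ at $X\sim P_a(x)$. Then $S$ is *stable* at $x$ if, for some $w>0$, it is decided at $x$ by the box

$$\textstyle\prod_a[s_a^1(x)-w,\ 1-s_a^0(x)+w]. \tag{4}$$

Call $Y$ *reduced* if the argument of each operator is true at some state of some model, and false at some state of some model. This loses no generality, since any other operator can be replaced by a constant.

**Theorem 5.2.**

1. *If $Y$ is stable at $x_0$, then Algorithm 1 terminates with probability 1, and its expected number of samples is finite.*
2. *If $Y$ is reduced and is not stable at $x_0$, then every $\Delta$-correct verifier terminates with probability at most $2\Delta$.*

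The proof is in Appendix A.3. At depth one, stability means that the truth value is locally constant in the means. By continuity, every instance that Bastani et al. call well-defined is stable. The converse fails. For example, $(\mu_1\ge\frac12)\vee(\mu_2\ge\frac12)$ is stable at $(\frac12,\frac9{10})$. There VeriFair must resolve both disjuncts, so it runs forever with probability at least $1-\Delta$.

### 5.2 Probabilistic Soundness and Precision

**Theorem 5.3.** *Algorithm 1 is $\Delta$-correct for every specification.*

The proof is in Appendix A.4. It does not require stability.

### 5.3 Sample Complexity

**Definition 5.4.** For $S$ of positive depth, the *margin* $\rho(S,x)$ is the $\ell_\infty$ distance from $p(x)$ to the set of $q$ in the unit cube with $\Phi_S(x,q)\ne[\![S]\!](x)$. It is 1 if this set is empty.

The *hardness* $H(S,x)$ is 1 at depth zero. Otherwise it is the least $N\ge1$ such that

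$$\mathbb E_{X\sim P_a(x)}\min\Big\{1,\sqrt{H(S_a,X)/N}\Big\}\le\frac{\rho(S,x)}2\qquad\text{for every }a, \tag{5}$$

or $\infty$ if there is no such $N$.

The left side of (5) is continuous in $N$, so the least value is attained. At depth one, $H=4/\rho^2$, and at any positive depth, $H\ge4$. The hardness is finite if all margins are positive. It can remain finite when inner ties have positive probability.

**Theorem 5.5.** *Let $H=H(Y,x_0)<\infty$. For a universal constant $C$, the expected number of samples used by Algorithm 1 is at most*

$$(Ck\log2k)^{d+1}\,H\,\big(\log(2/\Delta)+\log\log H\big).$$

The proof is in Appendix A.5. The algorithm is given neither $H$ nor any information about the margins.

We now show that the recursion (5) is sharp, whatever the distribution of the margins. A *profile* is a Markov chain $U_d,U_{d-1},\dots,U_0$, with $U_d$ and $U_0$ deterministic, together with measurable functions $\rho_e(U_e)\in(0,1]$ for $1\le e\le d$. Apply (5) to these margins, starting from $H_0=1$, to obtain functions $H_e(U_e)$. The hardness of the profile is $H=H_d(U_d)$. Every instance with $k=1$ and positive margins gives a profile of the same hardness.

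The hard specification is iterated majority:

$$\mathrm{Maj}_0\equiv(v\ge0),\qquad\mathrm{Maj}_e\equiv\big(\mu_{P_e}[\mathrm{Maj}_{e-1}]\ge\tfrac12\big).$$

**Theorem 5.6.** *Let $\Delta\le1/64$. For every profile there are a true and a false instance of $\mathrm{Maj}_d$ whose margins along a random path have the joint law of $(\rho_e(U_e)/4)_e$, and which have properties 1 and 2 below.*

1. *On both instances, every $\Delta$-correct verifier uses at least $\frac1{12}H\log(1/\Delta)$ samples in expectation.*
2. *Let $\rho_d\to0$, keeping the rest of the profile fixed. For every $\Delta$-correct verifier, the number $\tau$ of samples on the false instance satisfies $\limsup\mathbb E\tau/(H\log\log H)\ge1/128$.*

*The first bound also holds without nesting:*

3. *Suppose the profile is finite, with rational transition probabilities. Then there is a counting formula, with nodes labeled so that a uniformly random path follows $U_d,\dots,U_1$, on which every $\Delta$-correct verifier needs at least $\frac1{96}H\log(1/\Delta)$ Bernoulli samples in expectation. This happens for some choice of means under which each node labeled $u$ at level $e$ has margin in $[\rho_e(u)/5,\rho_e(u)/3]$.*

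The proof is in Appendix A.6.

## 6 Evaluation

We evaluate the bounds analytically on two families of instances. We have not implemented the algorithm.

### 6.1 Margin Conditions

An instance satisfies the *$(K,\alpha)$ margin condition*, where $\alpha>0$, if

$$\Pr_{X\sim P(x)}[\rho(S,X)\le z]\le Kz^\alpha$$

for every operator $\mu_P[S]$ with $S$ of positive depth, every state $x$, and every $z>0$. Margins of bounded density give $\alpha=1$. Define

$$
R_d(\varepsilon)=\begin{cases}
\varepsilon^{-2}&\alpha>1,\\
\varepsilon^{-2}(1+\log(1/\varepsilon))^{2(d-1)}&\alpha=1,\\
\varepsilon^{-2/\alpha^{d-1}}&\alpha<1.
\end{cases}
$$

**Corollary 6.1.** *Fix $d,k,K,\alpha$, and let $\Delta\le1/64$. Under the margin condition, if $\rho(Y,x_0)=\varepsilon\in(0,1/4]$, then the expected number of samples used by Algorithm 1 is*

$$O\big(R_d(\varepsilon)\,(\log(1/\Delta)+\log\log(1/\varepsilon))\big).$$

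*For $\mathrm{Maj}_d$ and $K\ge4^\alpha$, every $\Delta$-correct verifier needs the first term in the worst case for each $\varepsilon$, and the second term along a sequence $\varepsilon\to0$.*

The proof is in Appendix A.7. For comparison, estimating each of $d$ levels to accuracy $\varepsilon$ with fixed sample sizes costs about $\varepsilon^{-2d}$. For $d=2$ and $\alpha=1$, the rate $R_d$ is the one Giles and Haji-Ali [2019] obtain for root-mean-square error. Here one algorithm attains the optimal rate for every $d$ and $\alpha$. It knows neither $K$ nor $\alpha$, and it remains $\Delta$-correct when the condition fails.

### 6.2 Counting Formulas

By Section 3.2, Theorem 5.5 applies to counting formulas, and its constant does not depend on the number of leaves. Theorem 5.6(3) supplies the lower bound. Both statements concern the original language and sampling model of Bastani et al.

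For example, take Section 2 with $m$ employers, and suppose that for each $z$ at most a fraction $Kz$ of them have margin at most $z$. VeriFair must resolve all $m$ inequalities, so it samples all $2m$ variables. Algorithm 1 uses

$$O\big(\varepsilon^{-2}\log^2(1/\varepsilon)\,(\log(1/\Delta)+\log\log(1/\varepsilon))\big)$$

samples in expectation, however large $m$ is.

## 7 Discussion

***Constants and computation.*** Our constants are large, and their dependence on $d$ is exponential. We count samples only. Whether a box decides a formula is a first-order question over the reals. It is decidable for rational data, but may be expensive when $k$ is large.

***The meaning of optimality.*** Theorem 5.6 shows that $H$ is the right bound in terms of margins, up to a constant factor in the margins. It does not say that every individual instance needs $H$ samples. Other features, such as a very small probability of inner violations, can make an instance easier. Likewise, Theorem 5.2(2) concerns verifiers that are correct on all models. Prior knowledge about the kernels can permit termination on more instances.

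## 8 Related Work

***Verifying fairness.*** The closest work is Bastani et al. [2019], from which we take the language and the correctness requirement. FairSquare [Albarghouthi et al. 2017] uses the program text to obtain deterministic guarantees. Maneriker et al. [2023] refine the allocation of error probability among subexpressions, and Chugg et al. [2023] audit by betting. Both of these sequential methods observe the underlying variables directly.

***Pure exploration.*** Verification at depth one is a problem of identifying the region that contains a vector of means. Our termination criterion at that depth is essentially the separation condition of Chen et al. [2017]. Track-and-Stop is asymptotically optimal for such problems as $\Delta\to0$ [Garivier and Kaufmann 2016; Poiani et al. 2025], and we do not improve its leading constant. The finite-confidence bounds of Chen et al. and Poiani et al. grow polynomially with the number of variables, unlike those of Section 6.2.

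***Statistical model checking.*** Sen et al. [2005] and Younes and Simmons [2006] support nested operators through indifference regions. Younes [2006] controls errors near a threshold by allowing an undecided answer, as our procedure $\mathrm{Test}$ does.

***Nested simulation.*** Telescoping over budgets is the multilevel Monte Carlo method [Giles 2008], and we randomize the level as Rhee and Glynn [2015] do. Giles and Haji-Ali [2019] and Haji-Ali et al. [2022] treat a single inner threshold by adaptive refinement. Their rules demand more confidence from cheaper tests, an idea we use in $\mathrm{Score}$. Syed and Wang [2023] treat repeated nesting with smooth or Lipschitz functions, which excludes thresholds.

Lee and Valiant [2021] optimally estimate the fraction of coins above a threshold when a gap is known. In that setting their bound is finer than ours if the fraction is small. Wang et al. [2022] estimate quantiles of a population of means. To our knowledge, the penalized score, the termination criterion for nested formulas, and the recursion (5) with its matching bounds are new.

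***Proof techniques.*** Amplification by medians is standard [Jerrum et al. 1986]. Our hard instances are broadcast processes on trees [Evans et al. 2000]. The fact that conditioning cannot increase the influence of the root appears in Berger et al. [2005], and we reprove the form we need. The iterated-logarithm lower bound at depth one goes back to Farrell [1964].

## 9 Conclusion

The guarantees of Bastani et al. extend to specifications of any nesting depth, without regularity assumptions. Stability determines when verification can terminate, and the recursion (5) determines its cost in terms of the margins. Reducing the constants to a practical size remains open.

## A Proofs of Theoretical Results

### A.1 Proof of Theorem 4.1

For $z\ge-1/2$ we have $\exp(z-z^2)\le1+z$. Hence $\mathbb E\exp(\lambda W_1-\lambda^2W_1^2)\le\exp(\lambda\mathbb EW_1)$, and

$$M_n=\exp\Big(\sum_{j\le n}(\lambda W_j-\lambda^2W_j^2-\lambda\mathbb EW_1)\Big)$$

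is a nonnegative supermartingale with $M_0=1$. The event $L_n>\mathbb EW_1$ is the event $M_n>\exp(3)$. By Ville's maximal inequality, it occurs for some $n$ with probability at most $\exp(-3)<1/16$. ∎

### A.2 Proof of Theorem 4.2

We use induction on $e$. Fix $t,S,x,a,y,\ell$, and assume the theorem for positive depths below $e$. Put $\beta=4kr_0b^{e-1}$.

***Score.*** Fix a state $X$ of $S_a$ and an integer $i\ge0$. Write

$$z=\mathbb I[[\![S_a]\!](X)=y],\qquad h=h_t(S_a,X),\qquad\gamma_i=\min\{1,4^{h-i}\},\qquad i'=\min\{h,i\}.$$

Let $F_i=\mathrm{Score}_t(S_a,X,y,i)$, and let $c_i$ be its expected number of samples. We claim that

$$z\,\mathbb I[h\le i]-\frac\eta4\gamma_i\le\mathbb EF_i\le z, \tag{6}$$

$$\mathbb E(F_i-z)^2\le2\gamma_i, \tag{7}$$

$$c_i\le3\beta\,4^{i'}(1+i-i'). \tag{8}$$

If $S_a$ has depth zero, then $F_i=z$ and $c_i=0$, so the claims hold. In particular, the case $e=1$ needs no induction hypothesis.

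Otherwise, regard the tests $j=0,\dots,i$ as generated independently in advance. We have $k4^{-(r_0+i-j)}\le\delta_j$. By induction, test $j$ returns the wrong truth value with probability at most $\delta_j$. If $j\ge h$, it returns the right value with probability at least $1-\delta_j$.

Let $J$ be the index at which $\mathrm{Score}$ returns. The event $J\ge j$ is independent of test $j$. Therefore

$$\Pr[A\text{ is the wrong truth value}]\le\sum_{j\le i}\Pr[J\ge j]\,\delta_j=\mathbb E\sum_{j\le J}\delta_j\le\tfrac43\mathbb E\delta_J.$$

If $z=0$, the event on the left is $A=y$, so $\mathbb EF_i\le0$. If $z=1$, then $F_i\le z$ always. This proves the upper bound in (6).

We always have $F_i\in[-\eta/8,1]$, so $|F_i-z|\le17/16$. This gives (7) and the lower bound in (6) when $h>i$.

Now let $h\le i$. Except with probability $\sum_{j\le h}\delta_j\le\frac43\delta_h$, no test before $h$ is wrong and test $h$ is right. In that case $A$ is right and $J\le h$, so $|F_i-z|\le2\delta_h$. Hence

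$$\mathbb E|F_i-z|\le2\delta_h+\tfrac{17}{16}\cdot\tfrac43\delta_h\le4\delta_h=\tfrac\eta4\gamma_i.$$

This completes the proof of (6) and (7).

Test $j$ uses at most $\beta(1+i-j)4^j$ samples. Since $\sum_{n\ge0}(1+n)4^{-n}<2$, tests $0,\dots,j$ together use at most $2\beta(1+i-j)4^j$. If $h<i$, tests beyond $h$ are run with probability at most $\delta_h$. They thus add at most $\delta_h\cdot2\beta4^i\le\beta4^h$ to the expectation. This proves (8).

***Draw.*** Now let $X\sim P_a(x)$, and let $W$ be the output of $\mathrm{Draw}$. Put

$$g=g_a(\ell),\qquad D=2^\ell g=\mathbb E\,2^{\min\{h,\ell\}}\in[1,2^\ell].$$

The sum over $i$ telescopes, so $\mathbb EW=\mathbb EF_\ell$. Since $\gamma_\ell\le\min\{1,2^{h-\ell}\}$, (6) gives

$$m_a^y(\ell)+\tfrac34\eta g\le\mathbb EW\le p_a^y(x). \tag{9}$$

Bound (7) also holds for $i=-1$, with $\gamma_{-1}=1$. Thus

$$\mathbb E[(F_i-F_{i-1})^2\mid X]\le4\gamma_i+4\gamma_{i-1}\le20\gamma_i.$$

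Splitting each sum at $i=h$ shows that

$$\sum_{i=0}^{\ell}2^i\gamma_i\le3\cdot2^{\min\{h,\ell\}},\qquad\sum_{i=0}^{\ell}2^{-i}4^{i'}(1+i-i')\le5\cdot2^{\min\{h,\ell\}}.$$

The first bound gives

$$\mathbb EW^2=\sum_{i=0}^{\ell}2^{i+1}\,\mathbb E(F_i-F_{i-1})^2\le120D.$$

By the second bound and (8), the expected number of samples in one draw is at most

$$1+\mathbb E\sum_{i=0}^{\ell}2^{-i}c_i\le1+15\beta D\le16\beta D.$$

***Lower.*** Consider the infinite i.i.d. sequence of draws that would be made without the sample limit. The procedure sees a prefix of it. Since $|W|\le2^{\ell+2}$, Theorem 4.1 applies. Together with (9) and $p_a^y(x)\ge0$, it shows that the output exceeds $p_a^y(x)$ with probability at most $1/16$.

For the other direction, let $n=\lceil2^{19}4^\ell/(\eta^2D)\rceil$, so that $n\le2^{20}4^\ell/(\eta^2D)$. Each of the following events has probability at most $1/64$.

- The first $n$ draws use more than $b^e4^\ell$ samples. Their expected total is at most $16\beta Dn\le b^e4^\ell/64$, so Markov's inequality applies.
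- $\frac1n\sum_{j\le n}W_j<\mathbb EW-\eta g/4$. Chebyshev's inequality gives the bound $1920D/(n\eta^2g^2)\le1920/2^{19}$.
- $\frac\lambda n\sum_{j\le n}W_j^2>\eta g/4$. Markov's inequality gives the bound $480\lambda D/(\eta g)=480/2^{15}$.

Also, $3/(\lambda n)\le\frac3{16}\eta g$. Outside the three events, $L_n$ is therefore computed, and $L_n\ge\mathbb EW-\frac34\eta g\ge m_a^y(\ell)$. So the output is below $m_a^y(\ell)$ with probability at most $1/16$.

***Test.*** A median of $2r-1$ runs exceeds $p_a^y(x)$ only if $r$ of the runs do. This has probability at most $\binom{2r-1}r16^{-r}\le4^{-r}/4$. The same bound holds for falling below $m_a^y(\ell)$.

There are at most $2k$ medians. With probability at least $1-k4^{-r}$, all of them thus satisfy $m_a^y(\ell)\le L_a^y\le p_a^y(x)$. The box then contains $p(x)$, so it cannot decide the wrong value. It also lies in $Q_\ell$, so it decides $S$ if $\ell\ge h_t(S,x)$. Finally, the number of samples is at most $2k(2r-1)b^e4^\ell$. ∎

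### A.3 Proof of Theorem 5.2

***Stable instances.*** We show by induction on depth that if $S$ is stable at $x$, then $h_t(S,x)\le t$ for all large $t$. This is clear at depth zero.

For the inductive step, take $\ell=t$ in Section 4.3. We have $\eta g_a\le2^{-t}$, so the induction hypothesis and Fatou's lemma give $\liminf_t m_a^y(t)\ge s_a^y(x)$. For large $t$, the box $Q_t$ therefore lies in the deciding box (4). As it contains $p(x)$, it decides $S$.

Apply this to $Y$. By Theorem 4.2, for all large $t$, step 2 of stage $(2d+1)t$ returns $\bot$ with probability at most $1/(16t^2)$, independently of earlier tests. The probability of passing that stage thus decays faster than any exponential in $t$. By (3), the cost grows only exponentially. This proves part 1.

***Unstable instances.*** Fix $\zeta\in(0,1)$. We build a nearby model in which the answer is reversed.

Its ordinary states for $S$ are the pairs $(x,y)$ with $x\in\mathcal X_S$ and $y\in\{0,1\}$, where we require $y=[\![S]\!](x)$ if $S$ is stable at $x$. The visible values are those of $x$. Since $Y$ is reduced, we can also add, for each argument of an operator, a true and a false *witness* state. Each witness comes with a disjoint copy of a model that gives it its value.

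Let $(x,y)$ be an ordinary state for $S$ of positive depth, and consider the box

$$\textstyle\prod_a\big[(1-\zeta)s_a^1,\ (1-\zeta)(1-s_a^0)+\zeta\big].$$

It contains a point $q$ with $\Phi_S(x,q)=y$. If $y=[\![S]\!](x)$, then $p(x)$ is such a point. Otherwise $S$ is unstable at $x$. For small $w$, our box contains the part of (4) inside the unit cube, and $\Phi_S(x,\cdot)$ takes both values there.

Write $q_a=(1-\zeta)q'_a+\zeta q''_a$, with $q'_a\in[s_a^1,1-s_a^0]$ and $q''_a\in[0,1]$. These choices can be made measurably, because every semialgebraic family of nonempty sets has a semialgebraic choice function [van den Dries 1998, Chapter 6].

Define the new $a$th kernel at $(x,y)$ as follows.

- With probability $\zeta$, move to a witness for $S_a$, choosing the true one with probability $q''_a$.
- Otherwise, draw $X\sim P_a(x)$ and move to $(X,y')$. If $S_a$ is stable at $X$, then $y'=[\![S_a]\!](X)$. If not, $y'$ is an independent bit, with its bias chosen so that overall $\Pr[y'=1]=q'_a$.

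The required bias exists because $q'_a\in[s_a^1,1-s_a^0]$. By induction on depth, $S$ has value $y$ at $(x,y)$.

Run a $\Delta$-correct verifier from $x_0$ in the old model and from $(x_0,1-[\![Y]\!](x_0))$ in the new one. The runs can be coupled to agree until a witness is drawn. In the old model, the verifier therefore returns the right answer within $n$ samples with probability at most $\Delta+n\zeta$. Let $\zeta\to0$ and then $n\to\infty$. The right answer has probability at most $\Delta$, and so does the wrong one. ∎

### A.4 Proof of Theorem 5.3

By Theorem 4.2, each test in stage $j$ returns the wrong value with probability at most $k4^{-r_j}\le\Delta/(16j^2)$. Each stage has at most two tests, and $\sum_j2\Delta/(16j^2)<\Delta$. ∎

### A.5 Proof of Theorem 5.5

We first show by induction that, for $S$ of depth $e$,

$$4^{h_1(S,x)}\le4^eH(S,x). \tag{10}$$

This holds for $e=0$. Let $e\ge1$ and $H(S,x)<\infty$, so that $\rho=\rho(S,x)>0$. Let $\ell$ be the least integer with $4^\ell\ge4^{e-1}H(S,x)$. By induction,

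$$2^{h_1(S_a,X)-\ell}\le\sqrt{H(S_a,X)/H(S,x)}.$$

Thus (5) gives $g_a(\ell)\le\rho/2$. Since $\eta=1/2$,

$$p_a^y(x)-m_a^y(\ell)\le\Pr[h_1(S_a,X)>\ell]+\tfrac12g_a(\ell)\le\tfrac32g_a(\ell)<\rho.$$

So $Q_\ell$ decides $S$ at $x$. As $4^\ell\le4^eH(S,x)$, this proves (10).

Let $j_*=\max\{1,h_1(Y,x_0)\}$, so that $4^{j_*}\le4^dH$. By Theorem 4.2, stage $j_*+n$ is reached with probability at most $16^{-n}$. Also, $r_{j_*+n}\le r_{j_*}+n$. By (3), the expected number of samples is at most

$$8k\,b(1)^d\Big(\sum_{j=1}^{j_*}r_j4^j+\sum_{n\ge1}(r_{j_*}+n)4^{j_*-n}\Big)\le24k\,b(1)^d\,r_{j_*}4^dH.$$

Finally, $b(1)=O(k\log2k)$. Since $j_*\le d+\log_4H$, we also have $r_{j_*}=O(\log(2kd/\Delta)+\log\log H)$. The stated bound follows. ∎

### A.6 Proof of Theorem 5.6

***Construction.*** All $H_e$ are finite, by induction and dominated convergence. For a transition from $u$ at level $e$ to $u'$, put

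$$\theta(u,u')=\min\Big\{1,\sqrt{H_{e-1}(u')/H_e(u)}\Big\}.$$

The left side of (5) is continuous in $N$ and equals 1 at $N=1$. So equality holds at $N=H_e(u)$, that is, $\mathbb E\,\theta(u,U')=\rho_e(u)/2$. In particular, $\theta\le1/2$ on the last edge of any path. Along any path from level $d$ to level 0, the square roots telescope, giving

$$\textstyle\prod\theta\le H^{-1/2}. \tag{11}$$

A state of our model is a pair $(u,\sigma)$ with a *spin* $\sigma=\pm1$. The kernel draws $U'$ from the profile and then a spin $\sigma'$ with mean $\theta(u,U')\sigma$. The only visible value is the spin at level 0.

We have $\Pr[\sigma'=1]=\frac12+\sigma\rho_e(u)/4$. By induction, $\mathrm{Maj}_e$ holds at $(u,\sigma)$ exactly when $\sigma=1$, and its margin is $\rho_e(u)/4$. The two instances have root spins $1$ and $-1$. We also allow root spin $0$, for which the children's spins are unbiased and $\mathrm{Maj}_d$ is true.

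***Information per sample.*** Include in the transcript the verifier's random bits and all labels $u$. Let $\mathbb P_\sigma^n$ be its law up to $n$ samples, under root spin $\sigma$. We claim that, for $\sigma,\tilde\sigma\in\{-1,0,1\}$,

$$\mathrm{KL}(\mathbb P_\sigma^n\,\|\,\mathbb P_{\tilde\sigma}^n)\le\frac6H\,\mathbb E_\sigma\min\{\tau,n\}. \tag{12}$$

A sample that creates a node above level 0 reveals only a label, whose conditional law does not depend on the spins. So consider a sample that creates a leaf at level 0.

The verifier's choices and the labels contribute likelihood factors that do not involve hidden spins. Given the transcript, the hidden spins therefore have weights proportional to $\prod(1+\theta\sigma_{\rm parent}\sigma_{\rm child})$ over the explored tree, with the observed leaves fixed.

Under this law, the spins on the path from the root to the new leaf form a Markov chain. For a node on the path, let $w(s')$ be the likelihood of the observed leaves below it, given that its spin is $s'$. It is positive because last edges have $\theta\le1/2$. Put $\omega=(w(1)-w(-1))/(w(1)+w(-1))$. Given parent spin $s$, the node's spin has mean

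$$\frac{\theta s+\omega}{1+\theta s\omega}.$$

This is nondecreasing in $s\in[-1,1]$, and its values at $s=\pm1$ differ by

$$\frac{2\theta(1-\omega^2)}{1-\theta^2\omega^2}\le2\theta.$$

Thus changing the root spin changes the mean of the first spin on the path by at most $2\theta$. Each later edge contracts this difference by a factor of at most its own $\theta$. By (11), the probability that the new leaf has spin 1 changes by at most $H^{-1/2}$.

This probability always lies in $[\frac14,\frac34]$. The Bernoulli divergence satisfies $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$, so the sample contributes at most $16/(3H)$. The chain rule gives (12).

***Part 1.*** Let $\sigma=\pm1$, and assume $\mathbb E_\sigma\tau<\infty$. The answer that is right under $\sigma$ has probability at least $1-\Delta$ under $\sigma$ and at most $\Delta$ under $-\sigma$. Apply (12) and data processing to the event that this answer is returned within $n$ samples. Letting $n\to\infty$ gives

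$$\frac6H\,\mathbb E_\sigma\tau\ge\mathrm{kl}(1-\Delta,\Delta)\ge\frac12\log\frac1\Delta.$$

Here and below, a run that never returns is counted as having $\tau=\infty$.

***Part 2.*** The left side of (5) is strictly decreasing once it is below 1, and it tends to 0. For all large $j$, we can therefore choose $\rho_d$ so that the hardness is $N_j=\exp(j^2)$. Let $\mathbb P^{(j)}$ denote the corresponding false instance. The instance $\mathbb P_0$ with root spin 0 does not depend on $j$.

Suppose that $\mathbb E^{(j)}\tau\le N_j\log\log N_j/128=N_j(\log j)/64$ for all large $j$. Let $E_j$ be the event that the verifier returns false and

$$N_j/200<\tau\le N_j(\log j)/16.$$

Under $\mathbb P^{(j)}$, the answer false has probability at least $7/8$. By Markov's inequality, $\tau$ exceeds the upper limit with probability at most $1/4$. By (12), Pinsker's inequality, and correctness under $\mathbb P_0$, the probability of returning false within $N_j/200$ samples is at most $\Delta+\sqrt{3/200}\le1/4$. Thus $\mathbb P^{(j)}(E_j)\ge3/8$.

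Since $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$, (12) gives

$$\tfrac38\log\frac1{\mathbb P_0(E_j)}-\log2\le\tfrac38\log j.$$

Hence $\mathbb P_0(E_j)\ge2^{-8/3}/j$, and these probabilities have infinite sum. But the events $E_j$ are disjoint for large $j$, a contradiction.

***Part 3.*** Take an $m$-ary tree with levels $d,\dots,1$, where $m$ is a multiple of all denominators in the profile. Label the children of each node in exactly the proportions of the profile. Put majority gates above level 1 and tests $\mu_Z\ge1/2$ at level 1. Draw spins from the root downward, independently along edges, with the correlations $\theta$. Give a level-1 node $(u,\sigma)$ the mean $\frac12+\sigma\rho_1(u)/4$.

Call the spins *typical* if, at every gate $(u,\sigma)$ of level $e$, the fraction of children with spin 1 is within $\rho_e(u)/20$ of $\frac12+\sigma\rho_e(u)/4$. There are at most $m^d$ gates. By Hoeffding's inequality, for large $m$ the spins are typical with probability at least $1-\Delta$. For typical spins, each node is true exactly when its spin is 1, and its margin lies in the stated range.

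Let $T$ be the verifier's largest expected number of samples over the finitely many typical assignments with root spin 1. We may assume $T<\infty$. Let $E$ be the event that it returns true within $4T$ samples. Averaging over the spins,

$$\mathbb P_1(E)\ge(1-\Delta)(\tfrac34-\Delta)\ge\tfrac12,\qquad\mathbb P_{-1}(E)\le2\Delta.$$

The proof of (12) applies to these averaged laws, with the whole finite tree regarded as explored and each Bernoulli sample as a new leaf. Therefore

$$\frac{24T}H\ge\frac12\log\frac1{2\Delta}-\log2\ge\frac14\log\frac1\Delta,$$

where the last step uses $\Delta\le1/64$. ∎

### A.7 Proof of Corollary 6.1

Constants in this proof depend only on $d,k,K,\alpha$. Let $G_e=\sqrt{R_e}$. This function is decreasing on $(0,1]$, equals 1 at 1, and is nondecreasing in $e$. Set $G_e(0)=\infty$.

Let $\xi$ have distribution function $z^\alpha$ on $(0,1]$. For $M\ge1$, put $z_M=G_e^{-1}(M)$ and

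$$\psi_e(M)=\mathbb E\min\{1,G_e(\xi)/M\}=z_M^\alpha+\frac\alpha M\int_{z_M}^1G_e(z)z^{\alpha-1}\,dz.$$

There are three cases.

- If $\alpha>1$, then $1\le\mathbb EG_e(\xi)<\infty$, and $\psi_e(M)\asymp M^{-1}$.
- If $\alpha=1$, put $\Lambda=1+\log(1/z_M)\asymp1+\log M$. Then $z_M=\Lambda^{e-1}/M$ and the integral is $(\Lambda^e-1)/e$, where $e$ is the depth. So $\psi_e(M)\asymp M^{-1}(1+\log M)^e$.
- If $\alpha<1$, the second term is $O(z_M^\alpha)$, and $\psi_e(M)\asymp M^{-\alpha^e}$.

In each case, for fixed $c\in(0,1/2]$ and all $z\in(0,1]$,

$$\min\{M\ge1:\psi_e(M)\le cz\}\asymp G_{e+1}(z). \tag{13}$$

***Upper bound.*** We show that $\sqrt{H(S,x)}\le C_eG_e(\rho(S,x))$ for all $S$ of depth between 1 and $e$. For $e=1$, this follows from $H=4/\rho^2$.

Let $S$ have depth $e+1$. For an argument $S_a$ of positive depth, the margin condition gives $\mathbb Ef(\rho(S_a,X))\le K\,\mathbb Ef(\xi)$ for every nonincreasing $f\ge0$. So for $N\ge C_e^2$, the left side of (5) is at most $K\psi_e(\sqrt N/C_e)$. An argument of depth zero requires only $N\ge4/\rho(S,x)^2$. Applying (13) with $c=1/(2K)$ completes the induction. Thus $H=O(R_d(\varepsilon))$, and Theorem 5.5 gives the bound.

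***Lower bound.*** Take the profile with $\rho_d=4\varepsilon$ whose other margins are independent copies of $\xi$. We have $\sqrt{H_1}\ge G_1(\rho_1)$. If $\sqrt{H_e}\ge c_eG_e(\rho_e)$ with $0<c_e\le1$, then (5) gives

$$\psi_e\big(\sqrt{H_{e+1}}/c_e\big)\le\rho_{e+1}/2.$$

By (13) and induction, $H=\Omega(R_d(\varepsilon))$. The instances of Theorem 5.6 have outer margin $\varepsilon$ and inner margins distributed as $\xi/4$. They therefore satisfy the $(4^\alpha,\alpha)$ margin condition, and parts 1 and 2 of that theorem give the two lower bounds. ∎
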